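# A Subexponential Explicit VC-Theorem for Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subseteq\mathbb Q^n$ be an arbitrary finite set. A random subset of size $O(n/\epsilon^2)$ is likely to preserve, to within $\epsilon$, the fraction of $X$ lying in every halfspace. Chattopadhyay, Klivans and Kothari asked whether such an $\epsilon$-approximation can be built in deterministic polynomial time. The construction of Chazelle and Matoušek takes time $(n/\epsilon)^{O(n)}|X|$, which is polynomial only when $|X|\ge n^{\Omega(n)}$.

We give a deterministic polynomial-time algorithm that outputs an $\epsilon$-approximation for halfspaces of size $2^{O(n^{0.99})}$. It requires $\epsilon\ge n^{-c}$ and coordinates of at most $2^{n^c}$ bits, where $c>0$ is an absolute constant. Nothing is assumed about weights, margins or the position of the points. The result extends to arbitrary Boolean functions of $n^c$ halfspaces. It also gives explicit average-case hard functions for these classes on every such domain with at least $2^{Cn^{0.99}}$ points, for an absolute constant $C$. We do not achieve size polynomial in $n$.

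The proof computes a subexponential family of subsets of $X$ over which every halfspace is sandwiched by piecewise low-degree polynomials.

## 1 Introduction

A subset $S$ of a finite set $X$ is an *$\epsilon$-approximation* for a class of Boolean functions if every $f$ in the class satisfies
$$\Big|\Pr_{x\in S}[f(x)=1]-\Pr_{x\in X}[f(x)=1]\Big|\le\epsilon .$$
Small approximations are easy to find with randomness.

**Theorem 1.1** (VC Theorem [VC71, LLS01])**.** *For a class of VC-dimension $d$, a random sample of $O(d/\epsilon^2)$ points of $X$ is an $\epsilon$-approximation with probability at least $1/2$.*

Finding one deterministically is much harder when $d$ is large. The algorithm of Chazelle and Matoušek [CM96] lists all the labelings that the class induces on small subsets of $X$, and takes time $(d/\epsilon)^{O(d)}|X|$. Chattopadhyay, Klivans and Kothari [CKK12] avoided this enumeration for classes that are uniformly approximated by low-degree polynomials, at the price of a larger output. For conjunctions on subsets of $\{-1,1\}^n$ they obtained size $2^{\tilde O(\sqrt n)}$.

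Their main open problem is to handle *halfspaces* in time $\mathsf{poly}(n,|X|,1/\epsilon)$. Their method does not apply here, since even the majority function needs degree $\Omega(n)$ to be approximated uniformly. As $X$ approximates itself, the question is how small the output can be made. To our knowledge, no bound of the form $2^{o(n)}$ was known in polynomial time, even for constant $\epsilon$ and $X\subseteq\{-1,1\}^n$.

### 1.1 Our Contributions

We obtain a subexponential bound on arbitrary rational point sets.

**Theorem 1.2** ($\epsilon$-Approximations for Halfspaces)**.** *There are absolute constants $c,C>0$ and a deterministic polynomial-time algorithm with the following guarantee. Its input consists of*

- *a finite set $X\subseteq\mathbb Q^n$ whose numerators and denominators have at most $B\le 2^{n^c}$ bits,*
- *a number $\epsilon\in[n^{-c},1]$ and a positive integer $k\le n^c$, and*
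- *an integer $m$ with $2^{Cn^{0.99}}\le m\le|X|$.*

*Its output is a set $S\subseteq X$ of size $m$ that is an $\epsilon$-approximation for all Boolean functions of $k$ halfspaces.*

When $|X|<2^{Cn^{0.99}}$ we return $X$, so size $2^{O(n^{0.99})}$ is always attained. The halfspaces may have arbitrary real weights.

The construction also solves the problem that [CKK12] used as a stepping stone, that of finding a hard function on a given domain.

**Corollary 1.3** (Hard Functions for Halfspaces)**.** *Let $X,\epsilon,k$ be as in Theorem 1.2, with $|X|\ge 4\cdot2^{Cn^{0.99}}$. In deterministic polynomial time one can compute $\chi:X\to\{-1,1\}$ such that $|\mathbb E_{x\in X}[\chi(x)f(x)]|\le\epsilon$ for every $\{-1,1\}$-valued function $f$ of $k$ halfspaces.*

Both results rest on a substitute for uniform polynomial approximation.

**Theorem 1.4** (Informal Statement; see Theorem 5.2)**.** *For $X$ and $\epsilon$ as above, one can compute $2^{O(n^{0.99})}$ subsets of $X$ with the following property. For every halfspace, some disjoint members of this family cover all but an $\epsilon$ fraction of $X$. On each of them the halfspace is sandwiched, with average gap $\epsilon$, by polynomials of degree $\sqrt n\cdot\mathsf{poly}(\log(nB)/\epsilon)$.*

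**Remark 1.1.** For a single halfspace the proof gives size $\exp\big(n^{51/52}\,\mathsf{poly}(\log(nB)/\epsilon)\big)$. We have not optimized the exponent. The version of the problem in [CKK12] that asks for size $\mathsf{poly}(n/\epsilon)$ is not settled here.

### 1.2 Earlier Work

For the full cube, explicit nets and pseudorandom generators for halfspaces are known [RS10, GKM18]. They rely on its product structure.

For arbitrary domains, the closest results concern randomized learning. Alman, Patel and Servedio [APS26] learn functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt n)}$ from noiseless labels. They do so by finding a small region on which the target is nearly constant, whereas an $\epsilon$-approximation must account for almost all of $X$. Esfandiari and Hajiaghayi [EH26] learn functions of halfspaces agnostically on the cube in time $2^{O(n/\log\log n)}$, and certify within that time that a *random* labeling is hard. Neither result constructs a sample or a hard labeling deterministically.

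In the other direction, Li, Ren and Zhong [LRZ26] show that constructing average-case hard functions on arbitrary domains implies a nondeterministic form of agnostic learning. Agnostic learning of halfspaces is believed to be hard [Dan16], so polynomial size may be out of reach.

### 1.3 Our Approach

We use linear algebra to choose $S$ so that, up to a small rounding error, it has the same low-degree moments as $X$ on every set of Theorem 1.4. Matching moments fools sandwiched functions, as in [DGJSV10]. The work lies in finding the sets.

Imagine a guide who knows the halfspace $\langle w,x\rangle>0$ and sends short hints telling a fixed algorithm how to split $X$. If the hints and the resulting partition take about $n^{0.99}$ bits in total, we can try all hints and dispense with the guide.

*Bounded range (Section 3).* Suppose first that the relevant values of $|\langle w,x\rangle|$ span a quasi-polynomial range. We split $X$ into pieces whose covariance cannot be shrunk cheaply. The potential is a log-determinant, as in outlier removal [DV04] and localization [Eld20]. On such a piece, either $\langle w,x\rangle$ is anti-concentrated and can be sandwiched, or it violates Stein's identity for the Gaussian. In the second case we turn a weak sketch of $w$ into a direction that explains a noticeable part of its variance. The sketch is a Poisson version of Maurey's empirical method, and its correction term resembles the Onsager term of message passing [DMM09].

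*Unbounded range (Section 4).* In general the values may occupy $n$ or more scales, each holding very few points, and removing the scales one by one is too expensive. We prove a dichotomy for the set $T$ of points with the largest values. Either a noticeable part of $T$ is exposed by *another* linear form of bounded range, or a very short hint describes a small set containing the top of $T$. The tools are related to cut counting [Kar93] and to containers for halfspaces [BKMS21].

*Progress (Section 5).* In every case we either sandwich the halfspace on more points or learn about the order of magnitude of $\langle w,x\rangle$. That quantity has only $O(\log(nB))$ bits of entropy, which bounds the total cost.

## 2 Preliminaries

### 2.1 Conventions

Replace each point $x$ by $(x,1)$, multiplied by the product of its denominators, and rename $n$ and $B$. Then $X\subseteq\mathbb Z^n\setminus\{0\}$ has entries of magnitude at most $2^B$, and $\log|X|=O(nB)$.

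We identify a vector $v$ with the form $v(x)=\langle v,x\rangle$, and write $h_v=\mathbb 1[v>0]$. By Cramer's rule, every halfspace agrees on $X$ with some $h_w$, where $w$ is integral and $1\le|w(x)|\le2^{B'}$ on $X$ for a fixed $B'=\mathsf{poly}(n,B)$.

Let $\epsilon\le1/2$ and put
$$\Lambda=\frac{\log(nB)}{\epsilon},\qquad G=\lfloor n^{1/52}\rfloor,\qquad R=2^{\lceil\log n\rceil^3},\qquad\eta=R^{-10}.$$
From now on, $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\Lambda$. Our **standing assumption** is that $\Lambda\le n^{c_0}$ for a sufficiently small absolute constant $c_0$. Hence $n$ is large, $G$ exceeds every $\tilde O(1)$ quantity below, and $R$ exceeds every $n^{O(\log n)}$ quantity below.

### 2.2 Standard Tools

A *spanner* of a set of vectors is a basis of its span, chosen from the set, in which every member has coordinates of magnitude at most $2$. All algorithms in the following list are deterministic.

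**Fact 2.1.**

1. [CM96] For a multiset in $\mathbb Q^\ell$, a $\delta$-approximation of size $\mathsf{poly}(\ell/\delta)$ for intersections of three halfspaces can be computed in time $(\ell/\delta)^{O(\ell)}$ times a polynomial in the input length.
2. [Cha00] For $N$ explicitly listed subsets of a finite set, a $\delta$-approximation of size $O(\delta^{-2}\log 2N)$ can be computed in polynomial time.
3. [AK08] A spanner can be computed in polynomial time for a finite set of rational vectors. By linear programming, the same holds for a linear image of a finite union of rational polytopes.
4. (Jackson) An $\ell$-Lipschitz function on an interval of length $t$ is uniformly $\delta$-approximated by a polynomial of degree $O(\ell t/\delta)$.
5. (Esseen) Every real random variable $Y$ satisfies $\sup_y\Pr[|Y-y|\le1/t]\le O(1/t)\int_0^t|\mathbb E e^{i\lambda Y}|\,d\lambda$.

### 2.3 Cells and Strategies

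A *cell* is a nonempty subset $C\subseteq X$, and $\mu_C$ is the uniform measure on it. We omit the subscript when the cell is clear. Fix a sufficiently large degree bound $\Delta=\tilde O(\sqrt n)$.

**Definition 2.2** (Settled Cell)**.** *A cell $C$ is settled for $v$ if there are polynomials $P,Q$ of degree at most $\Delta$ such that $0\le P\le1$ and $|h_v-P|\le Q$ on $C$, and $\mathbb E_C[Q]\le\epsilon$.*

We will describe a fixed deterministic procedure that receives a cell and a *hint* and returns a partition of the cell. One call is a *move*. Hints come from a prefix-free set of nonempty strings, and they specify the kind of move and its parameters. A move may consult earlier cells and hints, but it never sees $w$. Malformed hints are rejected. Each move uses exact rational arithmetic and takes time $2^{\tilde O(n/G)}\mathsf{poly}(|X|,B)$.

**Definition 2.3** (Strategy)**.** *A strategy on $C$ is a finite tree of moves rooted at $C$. The length of a node $C'$ is $\log(|C|/|C'|)$ plus the number of hint bits on the path to it. The cost of the strategy is the expected length of the leaf containing a random point of $C$.*

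Thus the cost is the expected hint length plus the entropy of the partition into leaves. Costs add in expectation when strategies are composed. The choice of hints may depend on $w$ in any way.

**Lemma 2.4** (Enumeration)**.** *Over all strategies on $X$, at most $2^{2t+1}$ nodes have length at most $t$. They can be listed using $2^{O(t)}$ moves.*

*Proof.* There are fewer than $2^{t+1}$ hint sequences of at most $t$ bits. The cells reached by a given sequence are disjoint, so at most $2^t$ of them have measure at least $2^{-t}$. Lengths increase along paths, so a breadth-first search finds them all. □

## 3 Linear Forms of Bounded Range

This section proves the following statement.

**Proposition 3.1.** *Let $C_0$ be a cell and $e$ a real vector with $|e|\le R$ on $C_0$. Let $\rho_0=\mu_{C_0}(|e|>1)$, and let $D\le n^{1/6}$ be a positive integer. There is a strategy on $C_0$ of cost $\tilde O(D^5+\rho_0n/D)$, and a union $W$ of its leaves, such that every leaf in $W$ is settled for $e$ and*
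$$\mu_{C_0}(W)\le2\rho_0,\qquad \mu_{C_0}(\{|e|>2n^2\}\setminus W)\le2\eta .$$

The first move records $D$ and computes a spanner of $C_0$. Throughout the section we represent points by their coordinates in this spanner, multiplied by $nR$. In these coordinates $\|e\|_2\le1$, and $C_0$ has diameter at most $R^2$.

For a cell $C\subseteq C_0$ with mean $\bar x$ and covariance $\Sigma$, put
$$\Psi(C)=\ln\det(\Sigma+I),\qquad z=\Gamma(x-\bar x),\qquad\text{where }\Gamma^{\mathsf T}\Gamma=(\Sigma+I)^{-1}.$$
We can take $\Gamma$ rational with $\tilde O(n)$ rows. To do so, use an $LDL^{\mathsf T}$ factorization and greedily write each diagonal entry as a sum of $O(\log(nB))$ rational squares.

We have $0\le\Psi\le\tilde O(n)$ and $\|z\|\le R^2$. The matrix $\Sigma_z=\mathbb E[zz^{\mathsf T}]$ has rank at most $n$ and satisfies $\Sigma_z\prec I$. For $F\subseteq C$,
$$\Psi(F)-\Psi(C)=\ln\det\big(I+\mathrm{Cov}_F(z)-\Sigma_z\big).\tag{1}$$
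Call a point an *inlier* if $\|z\|^2\le16n$, and an *outlier* otherwise.

### 3.1 Stable Cells

**Definition 3.2** (Stability)**.** *A cell is $L$-stable if the following hold, where $z,z'$ come from independent random points of the cell.*

- *(S1) $\mathbb E[\|z\|^2\mathbb 1_{\rm out}]\le\eta$.*
- *(S2) $\mathrm{Var}\langle z,Mz\rangle\le(n/L)\|M\|_F^2$ for every symmetric $M$.*
- *(S3) $\Pr[z,z'\text{ are inliers and }|\langle z,z'\rangle|>n/L^2]\le2^{-L}$.*

**Lemma 3.3.** *For an integer $1\le L\le n^{1/3}$, one move of cost $\tilde O(L^5)$ partitions any cell into $L$-stable cells.*

*Proof.* We show that an unstable cell has a two-part split whose entropy is at most $\tilde O(L^5/n)$ times the drop in the average of $\Psi$. If one part $F$ has measure $\theta$, the entropy is $O(\theta\log(2/\theta))$.

*Suppose (S1) fails.* Let $F$ be the set of outliers, and write $\mathbb E[\|z\|^2\mathbb 1_F]=t\theta n$. Then $t\ge16$ and $\eta R^{-4}\le\theta\le1/16$. In (1), bound each covariance by the corresponding second moment. On $F$ the change in $\Psi$ is at most $n\ln(1+t)$. On the complement it is at most $(\theta n-t\theta n)/(1-\theta)$, because $\ln\det(I+M)\le\operatorname{tr}M$. The drop is therefore at least $\theta n(t-1-\ln(1+t))\ge\theta n$, while the entropy is $\tilde O(\theta)$.

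*Suppose (S2) fails*, with $\|M\|_F=1$. Let $f=\langle z,Mz\rangle-\mathbb E\langle z,Mz\rangle$. Then
$$n/L<\mathbb Ef^2\le1+\int_1^{2R^4}2t\Pr[|f|>t]\,dt .$$
So for some $t\in[1,2R^4]$, a set $F=\{\pm f>t\}$ has $\theta t^2=\tilde\Omega(n/L)$. In particular $\log(1/\theta)=\tilde O(1)$.

The matrix $\mathbb E_F[zz^{\mathsf T}]-\Sigma_z$ has Frobenius norm at least $t$, and its eigenvalues $\delta$ lie in $(-1,1/\theta]$. On that interval, $\ln(1+\delta)\le\delta-\theta\delta^2/4$. Bound covariances by second moments again. The trace terms of the two parts cancel, so the drop is at least $\theta^2t^2/4=\tilde\Omega(\theta n/L)$.

*Suppose (S3) fails.* For some inlier $z'$, a set $F=\{\pm\langle z,z'\rangle>n/L^2\}$ has $\theta\ge2^{-L-1}$. Moreover $\|\mathbb E_Fz\|^2\ge n/(16L^4)$. By (1), the trace bound and the law of total variance, the drop is at least $\theta n/(16L^4)$. The entropy is $O(\theta L)$.

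Each split can be found in polynomial time. For (S2), we test a rational quadratic form in $M$ for positive semidefiniteness, and then try all thresholds for a violating $M$. Singletons are stable, so repeated splitting ends after fewer than $|X|$ steps. By the chain rule, the total entropy is $\tilde O(L^5/n)\cdot\tilde O(n)$. □

By duality and Cauchy–Schwarz, (S2) implies that every function $f$ on a stable cell satisfies
$$\|\mathbb E[f\,zz^{\mathsf T}]\|_F\le\sqrt{n/L}\;(\mathbb Ef^2)^{1/2}+\sqrt n\,|\mathbb Ef| .\tag{2}$$

### 3.2 Reducing the Variance

Fix a cell on which $e(x)$ has standard deviation $\sigma\ge n$. Put $\rho=\mu(|e|>1)$ and
$$Y=\frac{e(x)-e(\bar x)}{\sigma}=\langle u,z\rangle,\qquad u=\frac{\Gamma(\Sigma+I)e}{\sigma}.$$
Then $\mathbb EY=0$, $\mathbb EY^2=1$ and $\|u\|^2\le2$.

Let $\lambda_1$ be a large constant multiple of $\epsilon^{-2}$. Call the cell *spread* if $\mu(|e|\le\sigma/\lambda_1)\le\epsilon/4$. A standard Gaussian satisfies $\mathbb E[Y\varphi(Y)-\varphi'(Y)]=0$. We show that a cell which is not spread violates this identity.

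**Lemma 3.4** (Test Function)**.** *If the cell is not spread, there are a number $p\in[R^{-4},3]$ and a function $\varphi(t)=\sin^a(\lambda t+\omega)$ such that, with $\beta=a\lambda$,*

- *(a) $|\mathbb E[Y\varphi(Y)-\varphi'(Y)]|=\tilde\Omega(\sqrt p)$;*
- *(b) $|\varphi^{(j)}|\le\beta^j$ and $\mathbb E[\varphi^{(j)}(Y)^2]\le p\,\beta^{2j}j!$ for all $j\ge0$;*
- *(c) $R^{-2}\le\beta\le\tilde O(\sqrt\rho)$.*

*Here $a=\tilde O(1)$ is a positive integer, and $\lambda,\cos\omega,\sin\omega$ are rationals of $\tilde O(1)$ bits.*

*Proof.* The product rule gives
$$|\varphi^{(j)}(t)|\le\beta^j|\sin(\lambda t+\omega)|^{\max(a-j,0)}.\tag{3}$$
Let $a_0=4\log R+1$, an odd integer, and let $\kappa=\int_0^\infty t^{-2}\sin^{a_0}t\,dt$. Pairing each positive lobe with the negative lobe after it shows that $\kappa=\Omega(a_0^{-1/2})$. Put
$$\gamma=\frac{\kappa}{4\ln R},\qquad\rho_*=\min\Big\{\frac{\kappa^2}{16},\frac{\gamma}{4a_0}\Big\}=\tilde\Omega(1).$$

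*Case $\rho\ge\rho_*$.* Let $\psi(\lambda)=\mathbb Ee^{i\lambda Y}$. Suppose that $|\psi'(\lambda)+\lambda\psi(\lambda)|\le1$ on $[0,\lambda_1]$. Integrating the derivative of $e^{\lambda^2/2}\psi(\lambda)$ gives $|\psi(\lambda)|=O(1/(1+\lambda))$ on that interval. Esseen's inequality then shows that the cell is spread, a contradiction.

Hence some $\lambda\le\lambda_1$ has $|\mathbb E[(Y-i\lambda)e^{i\lambda Y}]|>1$. The left side is at most $2\lambda$, so $\lambda>1/2$. Take $a=p=1$, and choose $\omega$ so that the expectation in (a) equals this modulus. Property (b) follows from (3), and (c) holds because $\rho=\tilde\Omega(1)$.

*Case $\rho<\rho_*$.* Let $a=a_0$ and $U=e(x)/\sigma=Y+\mathbb EU$. Then $|U|\le R$ everywhere, and $|U|\le1/n$ outside a set of measure $\rho$. Since $|\mathbb EU|\le1/n+\sqrt{\rho\,\mathbb EU^2}$, we get $\mathbb EU^2\le2$.

For real $t$ we have $\int_0^\infty\lambda^{-2}\sin^a(\lambda t)\,d\lambda=\kappa t$. In magnitude, the range $\lambda<R^{-2}$ contributes at most $R^{-2}t^2$, and the range $\lambda>1$ contributes at most $\min(1,2|t|)$. As $\mathbb E[YU]=1$,
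$$\int_{R^{-2}}^1\mathbb E[Y\sin^a(\lambda U)]\,\frac{d\lambda}{\lambda^2}\ \ge\ \kappa-\frac{\sqrt2}{R}-\sqrt{\rho+4/n^2}\ \ge\ \frac\kappa2 .$$
So some $\lambda\in[R^{-2},1]$ has $\mathbb E[Y\sin^a(\lambda U)]\ge\gamma\lambda$. Take $\omega=\lambda\mathbb EU$ and $p=3\lambda^2$.

By (3), $|\mathbb E\varphi'(Y)|\le a\lambda(\rho+n^{-2})\le\gamma\lambda/2$, which gives (a). For $j<a$, property (b) follows from (3) and $\mathbb E\sin^2(\lambda U)\le2\lambda^2$. For $j\ge a$, it follows from $p\,j!\ge1$. Finally,
$$\gamma\lambda\le(\mathbb E\sin^2(\lambda U))^{1/2}\le\sqrt\rho+\lambda/n,$$
which gives (c).

In both cases, perturb $\lambda$ and $\omega$ by at most $\eta$ to get the required rationals. Since $|Y|\le2R$, the argument of the sine moves by at most $3R^{-9}$, and (a)–(c) continue to hold. □

**Lemma 3.5** (Variance Reduction)**.** *There is a choice of $L=\tilde O(D)$ for which the following holds. Suppose the cell is $L$-stable, has $\sigma\ge n$, and is not spread. Then a move of cost $\tilde O(1+\rho n/D)$ splits it into parts on which the variance of $e$ averages at most $(1-\tilde\Omega(1))\sigma^2$.*

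*Proof.* Take $\varphi,p,\beta$ from Lemma 3.4. Let $b$ be a rational of $\tilde O(1)$ bits within $\eta$ of $\mathbb E[\varphi'(Y)\mid\text{inlier}]$, and put $f(t)=\varphi(t)-bt$. Then $|b|\le\min(3\sqrt p\,\beta,2\beta)$, so
$$|f^{(j)}|\le3\beta^j,\qquad\mathbb E[f^{(j)}(Y)^2]\le16p\,\beta^{2j}j!\qquad(j\ge1).\tag{4}$$
Consider $\bar y=\mathbb E[f(Y)\,z\,\mathbb 1_{\rm in}]$. Since $\Sigma_z\prec I$, we have $\|\bar y\|\le(\mathbb Ef(Y)^2)^{1/2}$. By (S1), $\langle u,\bar y\rangle=\mathbb E[Y\varphi(Y)-\varphi'(Y)]\pm\tilde O(\eta)$. Therefore
$$\|\bar y\|=\tilde O(\sqrt p),\qquad|\langle u,\bar y\rangle|=\tilde\Omega(\sqrt p).\tag{5}$$
We show by a probabilistic argument that a short hint describes a vector close to $\bar y$.

*The sketch.* Let $\Xi$ be an explicit $4$-wise independent family of sign vectors in the space of $z$, of size $\mathsf{poly}(n)$ and closed under negation. The fourth moment bound gives $\mathbb E_{\xi\in\Xi}|\langle\xi,v\rangle|\ge\|v\|/\sqrt3$ for all $v$. Hence the convex set $\{\mathbb E[\alpha(\xi)\xi]:|\alpha|\le1\}$ contains the ball of radius $1/\sqrt3$. Choose $\alpha:\Xi\to[-1,1]$ with $\mathbb E[\alpha(\xi)\xi]=u/3$, and replace it by its odd part. Under the density $1+\alpha$, the vector $\xi$ has mean $u/3$ and second moment matrix $I$.

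Let $K=\lceil\beta^2n/D\rceil$ and $\tau=9/K$, so that $\tau\beta^2\le9D/n$. Draw a Poisson number, with mean $K$, of independent vectors $\xi_j$ from this density. Define
$$Z_\nu(z)=\prod_j\Big(1+\frac{3i\nu}{K}\langle\xi_j,z\rangle\Big).$$
Write $\mathbf E$ for expectation over the sketch, and let $Y'=\langle u,z'\rangle$. The Poisson identity $\mathbf E\prod_j(1+g(\xi_j))=\exp(K\,\mathbb Eg(\xi))$ gives
$$\mathbf EZ_\nu(z)=e^{i\nu Y},\qquad\mathbf E[Z_\nu(z)Z_{\nu'}(z')]=\exp\big(i\nu Y+i\nu'Y'-\nu\nu'\tau\langle z,z'\rangle\big).$$

The function $f$ is a finite combination of exponentials $e^{i\nu t}$ and of $t$. Define the real function $\hat f(z)$ by replacing $e^{i\nu t}$ with $Z_\nu(z)$, and $t$ with $-i\,\partial_\nu Z_\nu(z)|_{\nu=0}$. By linearity, $\mathbf E\hat f(z)=f(Y)$ and
$$\mathbf E[\hat f(z)\hat f(z')]=\sum_{j\ge0}\frac{\tau^j\langle z,z'\rangle^j}{j!}f^{(j)}(Y)f^{(j)}(Y').$$
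The vector $y=\mathbb E[\hat f(z)\,z\,\mathbb 1_{\rm in}]$ is rational. It can be computed from the cell, $\varphi$, $b$ and the $\xi_j$, without knowing $u$. It satisfies
$$\mathbf E\|y-\bar y\|^2=\sum_{j\ge1}\frac{\tau^j}{j!}\,\mathbb E_{z,z'}\big[f^{(j)}(Y)f^{(j)}(Y')\langle z,z'\rangle^{j+1}\,\mathbb 1_{\rm in}(z)\mathbb 1_{\rm in}(z')\big].$$

*The error.* We bound this sum in three parts.

- The term $j=1$ equals $\tau\|\mathbb E[f'(Y)\mathbb 1_{\rm in}zz^{\mathsf T}]\|_F^2$. The choice of $b$ gives $|\mathbb E[f'(Y)\mathbb 1_{\rm in}]|\le\eta$. By (2) and (4), the term is $O(\tau p\beta^2n/L)=O(pD/L)$.

- For $j\ge2$, by (2) and (4), the pairs with $|\langle z,z'\rangle|\le n/L^2$ contribute at most
$$\frac{\tau^j}{j!}\Big(\frac n{L^2}\Big)^{j-1}\big\|\mathbb E[|f^{(j)}(Y)|zz^{\mathsf T}]\big\|_F^2=O(pD)\Big(\frac{9D}{L^2}\Big)^{j-1}.$$
These terms sum to $O(pD^2/L^2)$.

- By (S3) and (4), the remaining pairs contribute at most $144n\,e^{144D}2^{-L}$ over all $j\ge2$.

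Let $L$ be $D$ times a sufficiently large power of $\lceil\Lambda\rceil$. Then the whole sum is $O(pD/L)$. By (5) and Markov's inequality, with probability at least $3/4$ we have $\|y-\bar y\|\le|\langle u,\bar y\rangle|/4$. Also with probability at least $3/4$, the sketch has at most $4K$ vectors. Fix an outcome with both properties. It gives $y\neq0$ with $|\langle u,y\rangle|=\tilde\Omega(\|y\|)$. By (c), the hint describing $y$ has $\tilde O(K)=\tilde O(1+\rho n/D)$ bits.

*The split.* We have $\mathrm{Var}\langle y,z\rangle\le\|y\|^2$ and
$$\mathbb E[Y\langle y,z\rangle]=\langle u,y\rangle-\langle\Gamma e,y\rangle/\sigma=\langle u,y\rangle\pm\|y\|/n .$$
So the correlation between $Y$ and $\langle y,z\rangle$ has magnitude $\tilde\Omega(1)$. This remains true after $\langle y,z\rangle$ is rounded down to a multiple of $\|y\|_\infty/n$. Split the cell by the rounded value. There are $\mathsf{poly}(R)$ parts, and conditioning on the part removes an $\tilde\Omega(1)$ fraction of the variance. □

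### 3.3 Proof of Proposition 3.1

The strategy proceeds in rounds. In each round, partition every active cell into stable cells by Lemma 3.3. Treat each stable cell as follows.

- If it has $\sigma<n$ or is spread, separate its inliers from its outliers. Both parts become leaves, and the outlier part is declared *lost*.
- Otherwise apply Lemma 3.5. Its parts are active in the next round.

The sum of $\mu_{C_0}(C)\sigma_C^2$ over active cells starts at no more than $R^2$ and shrinks by a factor $1-\tilde\Omega(1)$ per round. Only cells with $\sigma\ge n$ produce active parts. So after $\tilde O(1)$ rounds the active measure is at most $\eta$, and we declare it lost too. By (S1), the total lost measure is at most $2\eta$. Each round costs $\tilde O(D^5+\rho_0n/D)$, because the values $\rho$ of its cells, weighted by their measures, sum to at most $\rho_0$.

On the inliers of a cell, $|e(x)-e(\bar x)|\le4\sqrt{n(\sigma^2+1)}$. If $\sigma<n$, then $e$ varies by at most $n^2$ on the inlier leaf. Put this leaf in $W$ if it contains a point with $|e|>2n^2$. In that case $h_e$ is constant on it and $|e|>1$ throughout.

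Also put in $W$ the inlier leaf of every spread cell. On such a leaf, $U=e/\sigma$ ranges over an interval of length $O(\sqrt n)$, and $\mu(|U|\le1/\lambda_1)\le\epsilon/2$. In particular, at least half of its points have $|e|>1$.

To see that this leaf is settled, let $J=[-\frac1{2\lambda_1},\frac1{2\lambda_1}]$. Let $g_1$ be the ramp that rises from $0$ to $1$ across $J$. Let $g_2$ be the trapezoid that equals $1$ on $J$ and vanishes outside $2J$. Then $|h_e-g_1(U)|\le g_2(U)$. By Jackson's theorem there are polynomials $p_1,p_2$ of degree $\tilde O(\sqrt n)$ within $\delta=\epsilon/8$ of $g_1,g_2$ on the range of $U$. Now
$$P=\frac{p_1(U)+\delta}{1+2\delta},\qquad Q=p_2(U)+3\delta$$
satisfy Definition 2.2.

At least half of each leaf in $W$ lies in $\{|e|>1\}$, so $\mu_{C_0}(W)\le2\rho_0$. Every point with $|e|>2n^2$ is in $W$ or is lost. □

## 4 Linear Forms of Unbounded Range

### 4.1 Shells

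The following notion plays the role of Forster's radial isotropic position [For02], but it does not rescale the points.

**Definition 4.1** (Shell)**.** *A shell is a cell partitioned into bases of its linear span, such that every point of the cell has coordinates of magnitude at most $4n$ in each of these bases.*

**Lemma 4.2.** *One move of cost $\tilde O(1)$ partitions any cell into shells.*

*Proof.* Let $C_1$ be the cell. While $C_j$ is nonempty, let $b_j$ be a spanner of $C_j$ and put $C_{j+1}=C_j\setminus b_j$. Group consecutive bases into runs. Start a new run at $b_j$ if the span has dropped, or if some point of the current run has a coordinate of magnitude above $4n$ in $b_j$. Later points have coordinates of magnitude at most $2$ in earlier bases, so each run is a shell.

Let $V_j$ be the largest volume of a basis of $\mathrm{span}(C_j)$ drawn from $C_j$. Suppose a run starting at $i$ is ended at $j$ by a point $x$, with the span unchanged. Then $x$ has a coordinate of magnitude above $2$ in a maximum-volume basis from $C_j$. Exchanging $x$ into this basis shows that $V_i>2V_j$. Integrality gives $1\le V_j\le(\sqrt n\,2^B)^n$, and the span drops at most $n$ times. So there are $\mathsf{poly}(n,B)$ runs. □

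For the rest of the section, fix a shell $C$. We regard forms as functions on its span, and write $\|v\|_C=\max_{x\in C}|v(x)|$. Each basis $b$ of the shell satisfies
$$\|v\|_C\le4n^2\max_{x\in b}|v(x)|,\qquad\text{and hence}\qquad\mu\big(|v|\ge\|v\|_C/(4n^2)\big)\ge1/n.\tag{6}$$
Call $v$ *$k$-sparse* if $\mu(|v|>1)\le k/n$.

### 4.2 Containers and Probes

**Lemma 4.3** (Containers)**.** *There is an integer $\Lambda_1=\tilde O(1)$ such that the following holds for every integer $1\le k\le n$. In time $2^{\tilde O(k)}\mathsf{poly}(|X|,B)$ one can compute a list $\mathcal A_k$ of subsets of $C$ and a list $\mathcal E_k$ of forms, each of size at most $2^{\Lambda_1k}$, such that for every $k$-sparse $v$:*

- *(a) some $A\in\mathcal A_k$ has $|v|\le n^8$ on $A$ and $\mu(\{|v|\le1\}\setminus A)\le n^{-3}$;*
- *(b) if $\|v\|_C\le R$, then some $e\in\mathcal E_k$ has $\|v-e\|_C\le n^7$.*

*Every $e\in\mathcal E_k$ has $\|e\|_C\le4n^2R$.*

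*Proof.* Take a basis $b$ of the shell and $I\subseteq b$ with $|I|\le4k$. Let $x_I$ be the vector of coordinates of $x$ indexed by $I$. By Fact 2.1(1), compute an $n^{-5}$-approximation $N\subseteq C$ of size $\mathsf{poly}(n)$ for intersections of three halfspaces in these coordinates. For every $J\subseteq N$ with linearly independent projections, define
$$A(b,I,J)=\Big\{x\in C:\ x_I=\sum_{y\in J}c_y\,y_I\text{ for some }c_y\in[-1,1]\Big\}.$$
Each basis yields $n^{O(k)}$ such sets.

We claim that if $|v|\le1$ on $b\setminus I$, then one of these sets $A$ satisfies
$$|v|\le n^4\text{ on }A,\qquad\mu(\{|v|\le1\}\setminus A)\le n^{-3}.\tag{7}$$
Let $v'$ agree with $v$ on $I$ and vanish on $b\setminus I$. Then $v'$ depends only on $x_I$, and $\|v-v'\|_C\le4n^2$. So the slab $F=\{|v'|\le5n^2\}$ contains $\{|v|\le1\}$.

Choose $J\subseteq N\cap F$ whose projections form a maximum-volume basis among the projections of $N\cap F$, and let $A=A(b,I,J)$. Then $N\cap F\subseteq A$, and $|v|\le5n^3+4n^2\le n^4$ on $A$. The complement of $A$ is a union of $2|I|$ open halfspaces in the coordinates $x_I$. Each meets $F$ in a set that misses $N$, and hence has measure at most $n^{-5}$. This proves (7).

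It remains to use few bases. If $v$ is $k$-sparse, some basis has at most $k$ points with $|v|>1$. So (7) holds for a set $A$ with $\mu(C\setminus A)\le2k/n$. For each constructed set with this measure bound, at least half of the bases have at most $4k$ points outside it. There are at most $|X|n^{O(k)}$ such sets, so a greedy choice gives a collection $\mathcal B$ of $\mathsf{poly}(n,B)$ bases that serves all of them.

Thus for every $k$-sparse $v$ there are $b\in\mathcal B$ and $I\subseteq b$, with $|I|\le4k$, such that $|v|\le n^4$ on $b\setminus I$. Let $\mathcal A_k$ consist of the sets $A(b,I,J)$ with $b\in\mathcal B$. Applying (7) to $v/n^4$ proves (a). Let $\mathcal E_k$ consist of the forms that, for some such $b$ and $I$, vanish on $b\setminus I$ and take integer values in $[-R,R]$ on $I$. Then (6) proves (b). □

We now fix the remaining parameters:
$$r=128\Lambda_1G^6+1,\qquad s=(rG)^6,\qquad k_0=G^2s,\qquad q=k_0/n,$$
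$$R_0=n^{13(\lceil\log n\rceil+2)},\qquad R_1=n^{10}R_0.$$
Then $s=\tilde O(G^{42})$ and $rk_0=\tilde O(G^{50})$. Since $n\ge G^{52}$, a move may spend time $2^{\tilde O(rk_0)}$, and
$$rGq=\tilde O(1/G)\le2^{-10}.\tag{8}$$

For a form $e$, put $\mathrm{core}(e)=\{|e|>n^{12}\}$ and $\mathrm{halo}(e)=\{|e|>n^8\}$.

**Definition 4.4** (Probe)**.** *Let $k\le4rk_0$ be a power of two. A probe of order $k$ is a form $e\in\mathcal E_k$ with $\mu(\mathrm{core}(e))\ge k/(4n)$ and $\mu(\mathrm{halo}(e))\le k/n$. The weight of a list of probes $e_1,e_2,\dots$ is $n\sum_i\mu(\mathrm{core}(e_i))$.*

A list of weight $t$ has at most $4t$ members and can be described with $\tilde O(1+t)$ bits.

**Lemma 4.5.** *If $v$ is $2rk_0$-sparse and $\|v\|_C\ge R_0$, then $\{|v|>1\}$ contains the core of a probe.*

*Proof.* For $1\le j\le\lceil\log n\rceil+2$, put $t_j=n^{-13j}\|v\|_C\ge1$ and $m_j=\mu(|v|>t_j)$. By (6), $m_1\ge1/n$, so $m_{j+1}\le2m_j$ for some $j$. Let $k$ be the least power of two with $k\ge nm_{j+1}$. Lemma 4.3(b) gives $e\in\mathcal E_k$ within $n^7$ of $v/t_{j+1}$. Then
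$$\{|v|>t_j\}\subseteq\mathrm{core}(e)\subseteq\mathrm{halo}(e)\subseteq\{|v|>t_{j+1}\}.$$
As $m_j\ge k/(4n)$ and $m_{j+1}\le k/n$, the form $e$ is a probe. □

Call $U$ a *basic set* if it is the union of the cores in a list of weight at most $s$, possibly intersected with a member of $\mathcal A_{k_0}$. By Fact 2.1(2), a move can compute an $n^{-2}$-approximation $H\subseteq C$, of size $\mathsf{poly}(n)$, for all basic sets and their intersections with single cores.

**Lemma 4.6.** *Let $U$ be a basic set with $\mu(U)\le t/n$, where $t$ is a positive integer. Some set of at most $128\Lambda_1t$ points of $U\cap H$ meets every probe core that has at least a quarter of its measure in $U$.*

*Proof.* Assume that such a core exists. A random point of $U\cap H$ lies in any given such core of order $k$ with probability at least $k/(64t)$. So $128\Lambda_1t$ independent points miss it with probability at most $e^{-2\Lambda_1k}$. The union bound finishes the proof, since $\sum_{k\ge1}2^{\Lambda_1k}e^{-2\Lambda_1k}<1$. □

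### 4.3 Locating the Largest Values

Naming a container locates a set of measure $\gamma$ at cost about $\gamma n$. The next proposition saves a factor of $G$.

**Proposition 4.7.** *Let $w$ be $k_0$-sparse, with $\|w\|_C\le2^{B'}$ and $\mu(|w|>R_1)>q/G$. Let $T=\{|w|>1\}$. There is a strategy on $C$, and a union $W$ of its leaves, such that $\gamma=\mu(W\cap T)$ satisfies*
$$\gamma\ge8\mu(W)\mu(T),\qquad\gamma\ge G/n,$$
*and the strategy costs $\tilde O(\gamma n/G)$.*

*Proof.* Let $A\in\mathcal A_{k_0}$ be given by Lemma 4.3(a) for $w$. Then $\mu(C\setminus A)\le2q$, and all but measure $n^{-3}$ of $C\setminus A$ lies in $T$. No hint will name $A$.

Call a list of probes $e_1,e_2,\dots$ an *$\alpha$-chain* if, for each $i$, at least an $\alpha$ fraction of $\mathrm{core}(e_i)$ lies outside $A$ and outside all earlier cores. We use the two values $\alpha=1/4$ and $\alpha=1/(4r)$. A chain is *long* if its weight is at least $D^6$, where $D=G/(4\alpha)$. The two thresholds are $G^6$ and $s$.

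**Case 1: there is a long chain.** Pass to its shortest long prefix, and let $t$ be the weight of this prefix. It has at most $4s+1\le n$ members. Consider
$$e=n^{-9}\sum_i\pm e_i$$
with random signs. Then $\|e\|_C\le R$. Outside the halos $|e|\le1$, so $\mu(|e|>1)\le4t/n$. At each point of a core, $|e|>n^3$ with probability at least $1/2$. The cores cover measure at least $\alpha t/n$ outside $A$. So we can fix the signs with
$$\mu(\{|e|>n^3\}\setminus A)\ge\alpha t/(2n).$$

Apply Proposition 3.1 to $e$ and $D$, noting that $D=\tilde O(G^7)\le n^{1/6}$. We get $\mu(W)\le8t/n$ and
$$\gamma\ge\frac{\alpha t}{2n}-n^{-3}-2\eta\ge\frac{\alpha t}{4n}\ge\frac Gn.$$
The cost is $\tilde O(D^5+t/D)=\tilde O(\alpha t/G)=\tilde O(\gamma n/G)$. By (8), $8\mu(W)\mu(T)\le64tq/n\le\gamma$.

**Case 2: no chain is long.** Take a maximal $\frac14$-chain and a maximal $\frac1{4r}$-chain. Let $U_1$ and $U_2$ be the unions of their cores, respectively. Applying Lemma 4.6 to $U_1$ and to $U_2\cap A$ gives sets
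$$Z_1\subseteq H,\quad|Z_1|\le r-1,\qquad\qquad Z_2\subseteq H\cap A,\quad|Z_2|=\tilde O(s).$$
The hint consists of the second chain, $Z_1$ and $Z_2$. It has $\tilde O(s)$ bits.

From the hint, the move computes the family $\mathcal A'$ of all $A'\in\mathcal A_{k_0}$ such that

1. $\mu(C\setminus A')\le2q$ and $Z_2\subseteq A'$;
2. every probe core has less than a $\frac1{4r}$ fraction of its measure outside $A'\cup U_2$.

By maximality of the second chain, $A\in\mathcal A'$. Let $\mathcal K$ be the set of forms $v$ with $\|v\|_C\le2^{B'}$ that satisfy $|v|\le1$ on some $A'\in\mathcal A'$. This is an explicit union of polytopes, and $w/n^8\in\mathcal K$.

*Claim. Suppose that $v=\sum_{i=1}^rc_iv_i$, where $v_i\in\mathcal K$ and $|c_i|\le1/r$, and that $v$ vanishes on $Z_1$. Then $\|v\|_C<R_0$.*

To prove the claim, let $A_i\in\mathcal A'$ be a set on which $|v_i|\le1$. Then $\{|v|>1\}\subseteq\bigcup_i(C\setminus A_i)$, so $v$ is $2rk_0$-sparse. If $\|v\|_C\ge R_0$, Lemma 4.5 gives a probe core $F\subseteq\{|v|>1\}$. It misses $Z_1$, because $v$ vanishes there. It misses $Z_2$, because $Z_2$ lies in every $A_i$.

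Now split $F$ into four pieces.

- By condition 2, $\mu(F\setminus U_2)\le\sum_i\mu(F\setminus(A_i\cup U_2))<\mu(F)/4$.
- Since $F$ misses $Z_2$, we have $\mu(F\cap U_2\cap A)<\mu(F)/4$.
- Since $F$ misses $Z_1$, we have $\mu(F\cap U_1)<\mu(F)/4$.
- By maximality of the first chain, $\mu(F\setminus(A\cup U_1))<\mu(F)/4$.

These pieces cover $F$, which is a contradiction. The claim follows.

The move now computes $v_1,\dots,v_j\in\mathcal K$ whose restrictions to $Z_1$ form a spanner for the restrictions of all of $\mathcal K$. Here $j\le r-1$. It also finds corresponding sets $A_1,\dots,A_j\in\mathcal A'$. It splits $C$ into $W=\bigcup_i(C\setminus A_i)$ and its complement.

For suitable $|c_i|\le2$, the form $w/n^8-\sum_ic_iv_i$ vanishes on $Z_1$. By the claim, it is bounded by $2rR_0$ on $C$. So outside $W$ we have $|w|\le n^8(2rR_0+2r)\le R_1$. Hence $W\supseteq\{|w|>R_1\}$, and $\gamma>q/G=Gs/n$. The cost is $\tilde O(s)=\tilde O(\gamma n/G)$. By (8), $8\mu(W)\mu(T)\le16rq^2\le q/G<\gamma$. □

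## 5 Constructing $\epsilon$-Approximations and Hard Functions

### 5.1 Settling Almost Every Point

Fix an integral $w$ as in Section 2.1, and let $\ell(x)=\lceil\log|w(x)|\rceil$. This function takes $\mathsf{poly}(n,B)$ values.

Define the *gain* of a strategy on a cell as the sum of two terms. The first is the measure of its leaves that are settled for $w$. The second is the mutual information between $\ell(x)$ and the leaf containing $x$, for a random point $x$ of the cell.

**Lemma 5.1.** *Every cell has a strategy with gain $g\ge G/n$ and cost $\tilde O(gn/G)$.*

*Proof.* Splitting into shells costs $\tilde O(1)$, which the claimed bound absorbs. By the chain rule, it therefore suffices to treat a shell $C$.

Divide $w$ by the least $\theta\in\{1,2,4,\dots\}$ with $\mu(|w|>\theta)\le q$, keeping $\ell$ unchanged. After this scaling, $w$ is $k_0$-sparse and $\mu(|w|>1/2)>q$. Membership in $T=\{|w|>1\}$ is determined by $\ell$.

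*Suppose that $\mu(|w|>R_1)>q/G$.* Use Proposition 4.7. By data processing, the mutual information is at least the relative entropy between Bernoulli variables with means $\gamma$ and $\mu(W)\mu(T)$. This is at least
$$\gamma\ln\frac{\gamma}{\mu(W)\mu(T)}-\gamma\ \ge\ \gamma(\ln8-1)\ \ge\ \gamma ,$$
as required.

*Suppose instead that $\mu(|w|>R_1)\le q/G$.* Name the set $A\in\mathcal A_{k_0/G}$ that Lemma 4.3(a) provides for $w/R_1$, and split it off. This costs $\tilde O(qn/G)$. We have $|w|\le n^8R_1$ on $A$, and $\mu(C\setminus A)\le q/2$.

For $j\ge0$, put $t_j=n^{-3j}/2$ and $m_j=\mu_A(|w|>t_j)$. Since $m_0\ge q/2\ge1/n$, some $j\le\lceil\log n\rceil$ has $m_{j+1}\le2m_j$. The form $e=w/t_{j+1}$ is bounded by $R$ on $A$. Apply Proposition 3.1 to it with $D=G$.

A fraction at least $m_j-2\eta$ of $A$ becomes settled, so the gain is at least $m_j/4\ge q/8\ge G/n$. The total cost is $\tilde O(qn/G+G^5+m_jn/G)=\tilde O(m_jn/G)$. □

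**Theorem 5.2** (Piecewise Sandwiching)**.** *Under the standing assumption, one can deterministically compute a family $\mathcal F$ of $2^{\tilde O(n^{51/52})}$ cells in time $2^{\tilde O(n^{51/52})}\mathsf{poly}(|X|,B)$, with the following property. For every halfspace $h_w$, there are disjoint cells in $\mathcal F$ that are settled for $w$ and cover at least a $1-2\epsilon$ fraction of $X$.*

*Proof.* For a strategy on $X$, define
$$\Phi=\sum_{C\text{ an unsettled leaf}}\mu_X(C)\big(1+\mathrm{Ent}(\ell\mid C)\big),$$
where $\mathrm{Ent}(\ell\mid C)$ is the Shannon entropy of $\ell$ under $\mu_C$. Initially $\Phi=O(\log(nB))$.

Applying Lemma 5.1 at an unsettled leaf $C$ lowers $\Phi$ by at least $\mu_X(C)g$ and adds $\mu_X(C)\cdot\tilde O(gn/G)$ to the cost. Apply it to all unsettled leaves, and repeat while their total measure exceeds $\epsilon$. Each pass lowers $\Phi$ by at least $\epsilon G/n$, so the process ends. Its total cost is $\tilde O(n/G)$.

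By Markov's inequality, there is a bound $t_0=\tilde O(n/G)$, independent of $w$, such that the leaves of length above $t_0$ have total measure at most $\epsilon$. Let $\mathcal F$ consist of the cells of all nodes of length at most $t_0$, listed by Lemma 2.4. □

### 5.2 The Algorithm

> **Algorithm 1.** *Input:* $X,\epsilon,k,m$ as in Theorem 1.2.
>
> 1. Compute the family $\mathcal F$ of Theorem 5.2 with accuracy $\epsilon'=\epsilon/(24k)$. Note that $X\in\mathcal F$.
> 2. Form all functions $\mathbb 1_C\cdot x^\alpha$, where $C\in\mathcal F$ and $x^\alpha$ is a monomial of degree at most $\Delta$. Let $f_1,\dots,f_N$ be all products of $k$ such functions.
> 3. Find a vertex $\zeta$ of the polytope
> $$\Big\{\zeta\in[0,1]^X:\ \sum_x\zeta_xf_i(x)=\frac m{|X|}\sum_xf_i(x)\ \text{ for all }i\Big\}.$$
> 4. Return all points with $\zeta_x=1$, together with enough points with $0<\zeta_x<1$ to reach size $m$.

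The last two steps are the usual linear-algebraic rounding of discrepancy theory [BF81]. Because the moments are matched exactly, no bound on the weight of the polynomials is needed, in contrast to [CKK12].

*Proof of Theorem 1.2.* Choose $c$ small enough that, for large $n$, the standing assumption holds for $\epsilon'$ and
$$\log N\le n^{51/52}\,\mathsf{poly}(k\log(nB)/\epsilon)=O(n^{0.99}).$$
For bounded $n$ the size of $X$ is bounded, so a large $C$ makes the statement vacuous. We also take $C$ large enough that $m\ge12N/\epsilon$. Every step runs in time $2^{O(n^{0.99})}\mathsf{poly}(|X|)$. This is polynomial because $|X|\ge m\ge2^{Cn^{0.99}}$.

The polytope contains the constant vector with entries $m/|X|$, and a vertex has at most $N$ fractional coordinates. The constant function $1$ is among the $f_i$, so $\sum_x\zeta_x=m$ and step 4 is possible. Write $\mathbb E_\zeta$ for expectation under the weights $\zeta_x/m$.

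Let $h$ be a halfspace. Take its cells $C$ from Theorem 5.2, with their polynomials $P_C,Q_C$, and put
$$P=\sum_C\mathbb 1_CP_C,\qquad Q=\sum_C\mathbb 1_CQ_C+\Big(1-\sum_C\mathbb 1_C\Big).$$
Then $0\le P\le1$ and $|h-P|\le Q$ on $X$, and $\mathbb E_XQ\le3\epsilon'$.

Now let $f=g(h_1,\dots,h_k)$ with $g:\{0,1\}^k\to\{0,1\}$, and form $P_i,Q_i$ for each $h_i$. The multilinear extension $\tilde g$ is $1$-Lipschitz in each variable on $[0,1]^k$. Hence
$$|f-\tilde g(P_1,\dots,P_k)|\le\sum_iQ_i .$$
Both $\tilde g(P_1,\dots,P_k)$ and $\sum_iQ_i$ lie in the span of $f_1,\dots,f_N$. They therefore have the same means under $\mathbb E_\zeta$ as under $\mathbb E_X$, which gives $|\mathbb E_\zeta f-\mathbb E_Xf|\le6k\epsilon'$. Rounding changes the mean of $f$ by at most $N/m$. Thus
$$|\mathbb E_Sf-\mathbb E_Xf|\le6k\epsilon'+N/m\le\epsilon/3.\tag{9}$$
□

*Proof of Corollary 1.3.* Run Algorithm 1 with $m=\lfloor|X|/2\rfloor$. Let $\chi$ be $1$ on $S$ and $-1$ elsewhere. For a $\{-1,1\}$-valued function $f$ of $k$ halfspaces, (9) gives
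$$|\mathbb E_X[\chi f]|=\Big|\frac{2m}{|X|}\mathbb E_Sf-\mathbb E_Xf\Big|\le\frac{2\epsilon}3+\frac1{|X|}\le\epsilon .$$
□
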